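# Near-Optimal Release Management with Fixed Costs from Logarithmically Many Market Reviews

Claude

*Autonomous unpublished manuscript*

We study the release management problem of Adelman and Mancini, in which a firm bundles $n$ features into successive releases while compound Poisson shocks scale down its revenue. The market can be ignored when releases are free, but not when each carries a fixed cost. We determine how much of this property survives. For any fixed cost, any nondecreasing revenue function and any development times, some policy reviews the market on only $O(\varepsilon^{-1}\log(n/\varepsilon))$ preset dates and earns as much as a fully informed manager would if revenue from new features were cut by a fraction $\varepsilon$. For fixed $\varepsilon$, this policy generates only polynomially many release sequences. The number of reviews is of optimal order when $n\ge\varepsilon^{-2}$. When incremental revenue and development times are subadditive, a decision tree whose size depends only on $\varepsilon$ earns a fraction $1-\varepsilon$ of the optimal gain from development. With additive development times and oracle access to revenues and the market law, we obtain polynomial-time algorithms that match a fully informed manager whose incremental revenue is scaled by $1-\varepsilon$ (additive revenue) or $1-1/e-\varepsilon$ (submodular revenue). The constant $1-1/e$ cannot be improved unless NP = RP.

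*Key words:* release management; semi-Markov decision processes; quasi-open-loop policies; limited adaptivity; approximation schemes

## 1. Introduction

A firm that updates its product must decide what to put in each release and how often to reconsider that decision. Adelman and Mancini (2014) show that if market shocks act multiplicatively on revenue and releases are free, it never needs to reconsider. A release sequence chosen at the outset, using a modified discount rate, is optimal.

Fixed costs destroy this conclusion, because a shock shrinks revenue and leaves costs unchanged. For this case Adelman and Mancini propose an approximate linear program with $2^n$ variables and $3^n$ constraints, which is solved again at every decision epoch. It performs well in trials with ten features but has no worst-case guarantee, and they ask for a scalable method. Two questions remain. How much market information does a good policy need? When can such a policy be computed efficiently?

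Our main result answers the first question in their full model, with arbitrary complementarities among features. Say that a policy has *revenue factor* $\alpha$ if it earns as much as an optimal policy would with the revenue from new features multiplied by $\alpha$. Theorem 2 attains factor $1-\varepsilon$ with $O(\varepsilon^{-1}\log(n/\varepsilon))$ market reviews. The review dates depend only on $n$, $\varepsilon$ and one statistic of the market. For fixed $\varepsilon$, the policy visits only polynomially many of the $2^n$ possible products. Theorem 3 shows that order $\varepsilon^{-1}\log n$ reviews are necessary when $n\ge\varepsilon^{-2}$, even if their dates are chosen adaptively.

The proof starts by writing profit as the difference of two expectations, one for revenue and one for cost, taken under different laws for the market. Both integrands depend only on the release sequence, so the market matters only as evidence about which law is in force. From a few reviews we then build an artificial market that imitates the true one under both laws at once. Any policy can be run on this artificial market. The construction does not refer to features, so it also applies to other bounded decision problems in which the market only scales revenue (Corollary 1).

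Theorem 2 is an existence result. For the second question we exclude complementarities. If incremental revenue and development times are subadditive, a contingency plan of size independent of $n$ earns a fraction $1-\varepsilon$ of the optimal gain (Theorem 4). With additive development times, this leads to polynomial-time algorithms with factor $1-\varepsilon$ for additive revenue, the main setting of Adelman and Mancini's experiments, and factor $1-1/e-\varepsilon$ for submodular revenue (Theorem 5). Theorem 6 gives the corresponding hardness results.

Related work is discussed in §2, and §3 and §4 contain the model and assumptions. Section 5 treats the general case and §6 the case without complementarities. Open questions appear in §7.

## 2. Literature Review

The closest work is Adelman and Mancini (2014), together with the general theory of quasi-open-loop policies in Adelman and Mancini (2016). Their optimality results require all rewards to scale with the market, which excludes fixed costs. Bai et al. (2023) prove asymptotic optimality of related policies when lead times are long.

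Limited adaptivity has been studied for particular problems, including stochastic submodular cover (Ghuge et al. 2021) and stochastic knapsack (Barak and Talgam-Cohen 2026). In statistics, a few batches of data can approach the performance of fully sequential tests (Lorden 1983) and bandit policies (Perchet et al. 2016). Our review schedule serves all bounded decision problems of the stated form simultaneously. In this respect Theorem 1 is an approximate comparison of sequential experiments, in the spirit of Greenshtein (1996). We are not aware of an earlier bound of this kind on the number of reviews.

Several ingredients are known. Our revenue measure is the Esscher transform (Gerber and Shiu 1994), and the connection between option values and statistical tests is developed by Janssen and Tietje (2013). Feeding stored observations to a base policy is a standard response to delayed feedback (Joulani et al. 2013). Selecting from a list drawn in advance is the rejection-sampling device used by Harsha et al. (2010). We combine it with a carried-forward error, as in error-feedback quantization.

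Section 6 follows the strategy of approximating an adaptive policy by a bounded decision tree (Bhalgat et al. 2011, Fu et al. 2018). Guarantees that scale revenue and count costs in full are familiar from Sviridenko et al. (2017). Dughmi et al. (2026) use a related relaxation for batched search, where the sign of the optimum is hard to decide. Our reduction from Partition resembles one of Agnetis et al. (2025).

## 3. Semi-Markov Decision Process Formulation

### 3.1. Description

Let $F$ be a set of $n$ features. Whenever no development is under way, the manager may wait, or may pay $c\ge0$ to launch a nonempty bundle $\phi$ of unreleased features. The bundle is released $\tau(\phi)>0$ time units later and cannot be altered meanwhile. Policies may use private randomness.

Shocks arrive as a Poisson process of rate $\lambda$. Each multiplies revenue by an independent copy of a random variable $\vartheta\in(0,1]$, whose law is $G$. Let $Y_t$ be the product of the shocks up to time $t$, and let $P$ denote this law for the market. When the set $S$ has been released, revenue accrues at rate $Y_tg(S)$, where $g$ is nondecreasing. Cash flows are discounted at rate $\beta>0$. This is the model of Adelman and Mancini (2014), with $\vartheta=\vartheta^*(\xi)$ and $g(S)=g(x_0,F_I^0\cup S)$ in their notation.

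Define
$$\gamma=\beta+\lambda E[1-\vartheta],\qquad z(S)=\frac{g(S)-g(\emptyset)}{\gamma},\qquad z(\phi\mid S)=z(S\cup\phi)-z(S).$$
A *release sequence* lists bundles $\phi_i$ and launch times $s_i$. Write $u_i=s_i+\tau(\phi_i)$ and $S_i=\phi_1\cup\dots\cup\phi_i$. The incremental revenue and the cost of a policy $\pi$ are
$$R(\pi)=E_P\sum_i e^{-\beta u_i}Y_{u_i}\,z(\phi_i\mid S_{i-1}),\qquad C(\pi)=c\,E_P\sum_i e^{-\beta s_i}.$$
Expected profit is $g(\emptyset)/\gamma+R(\pi)-C(\pi)$. We call $R(\pi)-C(\pi)$ the *gain*.

### 3.2. Optimality Equations

The optimal gain at market level $y$ with released set $S$ satisfies
$$W(y,S)=\max\Big\{0,\ \max_{\emptyset\ne\phi\subseteq F\setminus S}\Big[ye^{-\gamma\tau(\phi)}z(\phi\mid S)-c+e^{-\beta\tau(\phi)}E_PW(yY_{\tau(\phi)},S\cup\phi)\Big]\Big\}.\tag{1}$$
Waiting is omitted because the solution of (1) is nonnegative and nondecreasing in $y$, so waiting cannot improve it. Hence some optimal policy launches bundles back to back until it stops. Let $W^*=W(1,\emptyset)$.

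### 3.3. The Revenue Measure

The process $M_t=e^{(\gamma-\beta)t}Y_t$ is a positive $P$-martingale with mean one. Let $Q$ be the law under which shocks form a Poisson process of intensity $\lambda\vartheta\,G(d\vartheta)\,dt$, with private randomness unchanged. On histories up to time $t$ we have $dQ/dP=M_t$. For a release sequence, put
$$A=\sum_i e^{-\gamma u_i}z(\phi_i\mid S_{i-1}),\qquad K=c\sum_i e^{-\beta s_i}.$$

**Proposition 1.** *Every policy satisfies $R(\pi)=E_Q[A]$ and $C(\pi)=E_P[K]$.*

*Proof.* Let $a_i$ be the $i$th term of $A$. It is known at time $s_i$. The $i$th term of $R(\pi)$ is
$$E_P[M_{u_i}a_i;\,s_i<\infty]=E_P[M_{s_i}a_i;\,s_i<\infty]=E_Q[a_i;\,s_i<\infty].$$
The second identity is the definition of $C$. ∎

Let $R_0$ be the largest value of $A$ over release sequences. Then $0\le A\le R_0$ and $0\le K\le nc$. When $c=0$, a sequence attaining $R_0$ is optimal, which is Adelman and Mancini's quasi-open-loop theorem.

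## 4. Assumptions

**Definition 1.** A policy has *revenue factor* $\alpha\in(0,1]$ if its gain is at least $\alpha R(\pi)-C(\pi)$ for every policy $\pi$.

Apply §3.2 with $\alpha z$ in place of $z$. If $\max_\pi\{\alpha R(\pi)-C(\pi)\}$ is zero, stopping at once has factor $\alpha$. Otherwise the maximum is attained by a policy that launches at time zero and never waits, and this policy satisfies
$$c\le C(\pi)\le R(\pi).\tag{2}$$

**Definition 2.** A policy *reviews the market on dates* $t_1<\dots<t_k$ if its decision at each time $t$ depends only on private randomness and on the values $Y_{t_j}$ with $t_j\le t$.

Section 5 needs no assumptions beyond §3. The following are used only in §6, where indicated.

**Assumption 1 (Subadditivity).** For disjoint sets, $z(S\cup S')\le z(S)+z(S')$ and $\tau(S\cup S')\le\tau(S)+\tau(S')$.

**Assumption 2.** The function $z$ is submodular, and $\tau(\phi)=\sum_{f\in\phi}\tau_f$.

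**Assumption 3 (Computation).** Arithmetic, exponentials, evaluations of $z$, and evaluations of or samples from the distribution of $Y_t$ take unit time.

Assumption 2 implies Assumption 1.

## 5. The Case with Arbitrary Revenues and Development Times

### 5.1. Emulating the Market

The market statistic that governs our schedule is
$$h=\tfrac{\lambda}{2}E\big[(1-\sqrt\vartheta)^2\big],\qquad\text{which satisfies}\qquad E_P\sqrt{M_t}=e^{-ht}.$$
If $h=0$, the market is constant and no review is needed, so suppose $h>0$. Given $\eta,\delta\in(0,1/2]$, set
$$L=\ln(1/\delta),\qquad T=L/h,\qquad k=\lceil48L/\eta\rceil,\qquad t_j=T(j/k)^3\quad(0\le j\le k).\tag{3}$$

**Theorem 1 (Market Emulation).** *There is a process $\tilde Y$, whose path up to any time $t$ depends only on private randomness and the values $Y_{t_j}$ with $t_j\le t$, such that every measurable $[0,1]$-valued function $\Psi$ of the whole path satisfies*
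$$E_P\Psi(\tilde Y)\le E_P\Psi(Y)+\delta,\qquad E_Q\Psi(\tilde Y)\ge e^{-\eta}E_Q\Psi(Y)-2\delta.$$

*Proof.* Call $(t_{j-1},t_j]$ block $j$. Let $d_j$ be its length, with $d_0=0$, and put $\rho(t)=1-d_{j-1}/d_j$ on block $j$. We have $d_j=(3j^2-3j+1)T/k^3$ for $j\ge1$ and $d_j-d_{j-1}=6(j-1)T/k^3$ for $j\ge2$. Hence
$$\int_0^T\rho\,dt=d_k\le\frac{3T}{k},\qquad \int_0^T\rho^2\,dt=\sum_{j=1}^k\frac{(d_j-d_{j-1})^2}{d_j}\le\frac{12T}{k^2}.\tag{4}$$

*Construction up to $T$.* At time $t_{j-1}$, generate the shocks of $\tilde Y$ in block $j$ from two sources.

1. If $j\ge2$, draw a shock configuration for block $j-1$ from its $P$-conditional law given the observed ratio $Y_{t_{j-1}}/Y_{t_{j-2}}$. Stretch it linearly onto block $j$.
2. Add independent Poisson shocks of intensity $\rho(t)\lambda\,G(d\vartheta)\,dt$.

The density $dQ/dP$ on a block is a function of the observed ratio, so the conditional law in step 1 is the same under $Q$. Under either measure, the drawn configurations therefore have the same joint law as the true ones. Stretching multiplies their intensity by $1-\rho$.

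It follows that the shocks of $\tilde Y$ on $[0,T]$ form a Poisson process. Under $P$ it has the true intensity. Under $Q$ it has intensity $(1+x)\,d\mu$, where
$$d\mu=\lambda\vartheta\,G(d\vartheta)\,dt,\qquad x=\rho(t)\,\frac{1-\vartheta}{\vartheta}.$$

*Continuation after $T$.* Continue $\tilde Y$ with privately drawn shocks, using the $Q$-intensity if $M_T\ge1$ and the $P$-intensity otherwise. The probabilities of choosing the wrong intensity satisfy
$$P(M_T\ge1)\le E_P\sqrt{M_T}=\delta,\qquad Q(M_T<1)=E_P[M_T;\,M_T<1]\le\delta.$$
At a price of $\delta$ in each inequality, we may thus assume that the right intensity is always used. Under $P$, the process $\tilde Y$ then has exactly the law of $Y$. This proves the first inequality.

*The law under $Q$.* With the right continuation, the law of $\tilde Y$ under $Q$ has density $Z=e^{-\int x\,d\mu}\prod(1+x)$ with respect to $Q$, where the product runs over shocks in $[0,T]$. Put $r=k/12\ge1$. The exponential formula for Poisson processes gives
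$$\ln E_Q[Z^{-r}]=\int\big[(1+x)^{-r}-1+rx\big]\,d\mu .$$
Since $x\ge0$, the integrand is at most $\min\{r^2x^2,\,rx\}$. Moreover,
$$\vartheta x^2\le9\rho^2(1-\sqrt\vartheta)^2\ \text{ if }\vartheta\ge\tfrac14,\qquad \vartheta x\le3\rho\,(1-\sqrt\vartheta)^2\ \text{ if }\vartheta<\tfrac14 .$$
Together with (4), these bounds yield
$$\ln E_Q[Z^{-r}]\le2h\int_0^T(9r^2\rho^2+3r\rho)\,dt\le3L.$$
By Markov's inequality, $Q(Z<e^{-\eta})\le e^{3L-r\eta}\le\delta$. Thus $E_Q[Z\Psi(Y)]\ge e^{-\eta}E_Q\Psi(Y)-\delta$, which proves the second inequality. ∎

**Corollary 1.** *Consider any decision problem in which actions do not affect the market and the market affects only revenue. Suppose revenue accrues at rate $Y_tg_t$, where $g_t\ge0$ is determined by the actions so far and by randomness independent of the market. Suppose also that $A=\int_0^\infty e^{-\gamma t}g_t\,dt\le\bar A$ and that total discounted cost lies in $[0,\bar K]$. For every policy $\pi$, some policy $\pi'$ that reviews the market on the dates (3) satisfies*
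$$R(\pi')\ge e^{-\eta}R(\pi)-2\delta\bar A,\qquad C(\pi')\le C(\pi)+\delta\bar K.$$

*Proof.* For any policy, $R=\int_0^\infty e^{-\gamma t}E_P[M_tg_t]\,dt=E_Q[A]$. Let $\pi'$ run $\pi$ on $\tilde Y$. Condition on the problem's independent randomness and that of $\pi$, and apply Theorem 1 to the normalized revenue and cost. ∎

The release problem is the case in which $g_t$ is the current value of $g(S)-g(\emptyset)$. The corollary also covers random development times and random feature arrivals, provided they are independent of the market and the stated bounds hold.

The same proof allows $M$ to contain an independent geometric Brownian martingale factor of volatility $\sigma$. Step 1 then draws the whole path of the previous block, and step 2 also adds Brownian noise of variance rate $\rho\sigma^2$. This adds $\sigma^2/8$ to $h$. By Girsanov's theorem it adds $\frac12r(r+1)\sigma^2\int\rho^2dt$ to $\ln E_Q[Z^{-r}]$, so the bound $3L$ still holds.

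### 5.2. Compressing the Reviews

Each review reveals a real number, so a policy with few reviews might still generate many release sequences. Rounding each observation would accumulate errors and distort the law of the observations. We instead carry the error forward in a way that preserves their law under $Q$ exactly.

**Proposition 2.** *Let a release policy $\pi$ review the market on the dates (3), and let $B=(9/\eta)^{4k}\delta^{-4}$. Some policy $\pi'$ with the same review dates satisfies*
$$R(\pi')\ge R(\pi)-\delta R_0,\qquad C(\pi')\le e^{\eta}C(\pi),$$
*and generates at most $(n+1)2^kB^2$ release sequences for each value of its private randomness.*

*Proof.* Let $X_j=\ln(Y_{t_{j-1}}/Y_{t_j})$, and let $\nu_j$ be its law under $Q$. In advance, draw $U_0$ uniformly from $[0,\eta]$ and, for each $j$, an infinite list of independent samples from $\nu_j$.

At review $j$, put $D_j=U_{j-1}+X_j$. Let $X_j'$ be the first entry of list $j$ that lies in $[D_j-\eta,D_j]$, and let $I_j$ be its position. Set $U_j=D_j-X'_j$, and report $X_j'$ to $\pi$ in place of $X_j$.

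*Revenue and cost.* We claim that under $Q$ the variables $X_1',\dots,X_j',U_j$ are independent, with laws $\nu_1,\dots,\nu_j$ and the uniform law. Suppose this holds for $j-1$. Given $D_j$ and the earlier reports, $X_j$ has law $\nu_j$ conditioned on $[D_j-\eta,D_j]$. By construction, so does $X_j'$. Hence $(X_j',U_j)$ has the law of $(X_j,U_{j-1})$ and is independent of the earlier reports, which proves the claim.

By Proposition 1, revenue is unchanged. Let $M_T'$ be the value of $M_T$ computed from the reports. Since $\sum_jX_j-\sum_jX_j'=U_k-U_0$, we have $M_T'\le e^\eta M_T$. The new cost is therefore
$$E_Q[K/M_T]\le e^\eta E_Q[K/M_T']=e^\eta C(\pi).$$

*The positions are small.* The inequality $\sqrt\vartheta\ln(1/\vartheta)\le2(1-\sqrt\vartheta)$ gives
$$\operatorname{Var}_QX_j=\lambda d_jE[\vartheta\ln^2\vartheta]\le8hd_j\le24L/k\le\eta/2.$$
Divide the line into cells of width $\eta/2$, indexed by $m\in\mathbb Z$, with cell $0$ centered at $E_QX_j$. Let $p_m$ be the $\nu_j$-mass of cell $m$. Points of cell $m$ are at distance at least $|m|\eta/4$ from the mean, so $\sum_mm^2p_m\le8/\eta$.

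Condition on the history through review $j-1$. Given $X_j$, the position $I_j$ is geometric with success probability $q=\nu_j([D_j-\eta,D_j])$. Its fourth root therefore has mean at most $q^{-1/4}$.

If $U_{j-1}\ge\eta/2$, this interval contains all points of $X_j$'s cell that are at least $X_j$. Otherwise it contains all points of that cell that are at most $X_j$. In either case, given that $X_j$ lies in cell $m$, the ratio $q/p_m$ is stochastically at least a uniform variable on $[0,1]$. Consequently,
$$E_Q\big[I_j^{1/4}\mid\text{history}\big]\le\frac43\sum_mp_m^{3/4}\le\sum_m\Big[p_m(1+m^2)+\frac{1}{3(1+m^2)^3}\Big]\le2+\frac8\eta\le\frac9\eta,$$
where the second step is the weighted arithmetic–geometric mean inequality. Markov's inequality now gives
$$Q(I_1\cdots I_k>B)\le(9/\eta)^kB^{-1/4}=\delta.$$

*Counting.* Let $\pi'$ stop launching once $I_1\cdots I_j>B$. This does not raise cost, and it lowers revenue by at most $\delta R_0$.

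Fix the private randomness. Every sequence generated by $\pi'$ is a prefix of the sequence determined by some vector of positive integers $(i_1,\dots,i_k)$ with product at most $B$; a shorter vector can be padded with ones. The number of such vectors is at most
$$\sum_{i_1,\dots,i_k\ge1}\Big(\frac{B}{i_1\cdots i_k}\Big)^2\le2^kB^2,$$
and each determines at most $n+1$ prefixes. ∎

### 5.3. A Near-Optimal Policy with Few Reviews

**Theorem 2.** *Let $\varepsilon\in(0,1/2]$. Every instance of the model in §3 has a deterministic policy with revenue factor $1-\varepsilon$ that*

*(i) reviews the market on $O(\varepsilon^{-1}\log(n/\varepsilon))$ dates, which depend only on $n$, $\varepsilon$ and $h$, and*

*(ii) generates at most $(n/\varepsilon)^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ release sequences.*

*The implied constants are absolute.*

*Proof.* If $h=0$, an optimal release sequence suffices. Otherwise use (3) with $\eta=\varepsilon/4$ and $\delta=\eta^2/(5n)$.

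If $R_0\ge nc/\eta$, a fixed sequence attaining $R_0$ gains at least $(1-\eta)R_0$. Since no policy has revenue above $R_0$, this sequence has factor $1-\varepsilon$.

Suppose that $R_0<nc/\eta$, and let $\pi$ maximize $(1-\varepsilon)R-C$. We may assume (2). Apply Corollary 1 with $\bar A=R_0$ and $\bar K=nc$, and then Proposition 2. The resulting policy gains at least
$$e^{-\eta}R(\pi)-3\delta R_0-e^\eta\big(C(\pi)+\delta nc\big)\ \ge\ (1-3\eta)R(\pi)-C(\pi)-\frac{5\delta nc}{\eta}.$$
Here $5\delta nc/\eta=\eta c\le\eta R(\pi)$, so the gain is at least $(1-\varepsilon)R(\pi)-C(\pi)$.

Fix a value of the private randomness at which the gain is at least its average. Parts (i) and (ii) follow from (3) and Proposition 2. ∎

### 5.4. A Matching Lower Bound

**Theorem 3.** *Let $\varepsilon\in(0,1/4]$, $n\ge2/\varepsilon$ and $\Lambda=\ln(1+\varepsilon n)$. There is an instance with $n$ features in which no policy that always makes at most $k$ reviews, with $k+1\le\Lambda/(8\varepsilon)$, has revenue factor $1-\varepsilon$. This holds even if review dates are chosen adaptively.*

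For $n\ge\varepsilon^{-2}$ we have $\Lambda\ge\frac12\ln n$, so the order in Theorem 2(i) is optimal in both $n$ and $\varepsilon$.

*Proof.* Put $b_j=1+\varepsilon(j-1)$ and $H=e^\Lambda(1+4\varepsilon)\Lambda/\varepsilon$. For a small $\zeta>0$, define the instance as follows.

- Let $c=\lambda=1$ and $\beta=\vartheta=\zeta$.
- Feature $j$ alone takes time $\ln(b_{j+1}/b_j)$. These times decrease in $j$ and sum to $\Lambda$.
- Every larger bundle takes time $1/\zeta$.
- Let $z(S)=\zeta|S|+H\mathbf 1\{S=F\}$.

All $o(1)$ terms below refer to $\zeta\to0$ and are uniform over policies.

Consider releasing features $1,2,\dots$ singly and stopping after a shock. Feature $j$ is launched with probability $1/b_j$. Since $\Lambda\ge1$, we obtain $C\le1+\Lambda/\varepsilon\le(1+\varepsilon)\Lambda/\varepsilon$. Also $R\ge He^{-(1+\zeta)\Lambda}$. Hence
$$(1-\varepsilon)R-C\ge(2-4\varepsilon)\Lambda-o(1)\ge1-o(1).$$

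Now take a policy with at most $k$ reviews, and fix its private randomness. Let $t\le\infty$ be the time at which it completes $F$ on the path without shocks. On any path with a shock before $t$, it can complete $F$ only after that shock. Therefore
$$R\le He^{-(1+\zeta)t}+\zeta(H+n).\tag{5}$$
If $t\ge1/\zeta$, the gain is at most $o(1)$.

Otherwise, on the path without shocks all features are released singly, and $t=\Lambda+w$, where $w$ is the total waiting time. The $j$th launch occurs by time $\ln b_j+w$. The reviews divide the launches into $m\le k+1$ runs, starting at indices $1=j_1<\dots<j_m$. Put $j_{m+1}=n+1$.

If no shock precedes the first launch of a run, the policy makes every launch in that run. Thus
$$C\ge e^{-\zeta t-w}\sum_{i=1}^m\frac{j_{i+1}-j_i}{b_{j_i}}=\frac{e^{-\zeta t-w}}{\varepsilon}\sum_{i=1}^m\Big(\frac{b_{j_{i+1}}}{b_{j_i}}-1\Big).\tag{6}$$
The ratios in the last sum have product $e^\Lambda$, so that sum is at least
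$$m(e^{\Lambda/m}-1)\ge\Lambda\Big(1+\frac{\Lambda}{2m}\Big)\ge(1+4\varepsilon)\Lambda.$$
It follows that $C\ge He^{-(1+\zeta)t}$. By (5), the gain is again at most $o(1)$. ∎

The example also explains why Theorem 2 uses Definition 1. Take instead $H=e^\Lambda(\sum_{j\le n}1/b_j+\Delta)$, where $\Delta=\min_{j<n}(1/b_j-1/b_{j+1})$. Then $W^*\ge\Delta-o(1)$. With at most $n-2$ reviews, some run contains two launches, and (5)–(6) bound the gain by $o(1)$. In the general model, securing any fixed fraction of $W^*$ can therefore require $n-1$ reviews.

## 6. The Case with No Complementarities

### 6.1. Contingency Plans of Bounded Size

Under Assumption 1, we can remove the dependence on $n$ and obtain a fraction of $W^*$ itself. Let $R_1=\max_\phi e^{-\gamma\tau(\phi)}z(\phi)$ be the largest revenue from a single release.

**Proposition 3.** *Under Assumption 1:*

*(i) from any state $(y,S)$ with $y\le1$, incremental revenue is at most $yR_0$, and $W(y,S)\le W^*$;*

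*(ii) $W(y,S)=0$ whenever $yR_1\le c$, and $W^*\ge R_1-c$;*

*(iii) $R_0\le6R_1$.*

*Proof.* Summation by parts writes the value $A$ of a sequence started from $S$ as $\sum_i(e^{-\gamma u_i}-e^{-\gamma u_{i+1}})z(S_i\mid S)$, with $u_{i+1}=\infty$ after the last release. Since $z(S_i\mid S)\le z(S_i)$, the same sequence is worth at least as much from $\emptyset$. This proves (i). Part (ii) follows from (1).

For (iii), take a sequence attaining $R_0$. The releases completed by time $1/\gamma$ can be merged into a bundle of duration at most $1/\gamma$, so they contribute at most $eR_1$. The next release contributes at most $R_1$. The rest contribute at most $R_0/e$, by (i). Hence $R_0\le(e+1)R_1/(1-1/e)\le6R_1$. ∎

Given integers $N,m$ and $y_0\in[0,1]$, define the *rounded problem* as follows. At most $N$ releases are allowed, and revenue is computed from a recorded level that starts at $1$. After each release, the recorded level is multiplied by the shocks that occurred during that release and is rounded down to the grid
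$$\{0\}\cup\{y_0+j(1-y_0)/m:\ 0\le j\le m\}.$$
A *plan* is a deterministic policy for this problem. It is a tree with at most $(m+2)^N$ nodes, each labeled by a bundle. The recorded level never exceeds the true level, so a plan's true gain is at least its gain in the rounded problem.

**Theorem 4.** *For $\varepsilon\in(0,1)$ there are $N$ and $m$, depending only on $\varepsilon$ and polynomial in $1/\varepsilon$, with the following property. Under Assumption 1, if $W^*>0$ and $0\le y_0\le c/R_1$, some plan has rounded gain at least*
$$(1-\varepsilon/2)W^*-(\varepsilon/2)(1-y_0)R_1.\tag{7}$$
*For $y_0=c/R_1$, this is at least $(1-\varepsilon)W^*$.*

*Proof.* Scale time so that $\gamma=1$, and put
$$N_1=\lceil(6/\varepsilon)\ln(6/\varepsilon)\rceil+1,\qquad N=\lceil12N_1/\varepsilon^2\rceil,\qquad m=\lceil12N/\varepsilon\rceil.$$
Let $W_j(y,S)$ be the optimal gain with at most $j$ releases and no rounding. We first show that $W_N(1,\emptyset)\ge(1-\varepsilon/2)W^*$.

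Suppose $c\le\varepsilon R_0/(6N_1)$. From a sequence attaining $R_0$, delete all launches at or after time $\ln(6/\varepsilon)$. This loses at most $\varepsilon R_0/6$. Divide time into intervals of length $\varepsilon/6$, and merge releases that finish in the same interval. At most $N_1$ bundles remain, and subadditivity of $\tau$ ensures that no feature is delayed by more than $\varepsilon/6$. The gain is at least
$$e^{-\varepsilon/6}(1-\varepsilon/6)R_0-N_1c\ge(1-\varepsilon/2)R_0\ge(1-\varepsilon/2)W^*.$$

Suppose instead that $c>\varepsilon R_0/(6N_1)$. An optimal policy has $c\sum_iE_Pe^{-\beta s_i}\le R_0$, where $s_i=\infty$ for a launch that does not occur. The terms are nonincreasing, so $E_Pe^{-\beta s_{N+1}}\le R_0/(cN)\le\varepsilon/2$. By Proposition 3(i), stopping after $N$ releases loses at most $\varepsilon W^*/2$.

It remains to account for rounding. Each $W_j(\cdot,S)$ is a supremum of affine functions with slopes in $[0,R_0]$, and it vanishes on $[0,y_0]$. One rounding therefore lowers it by at most $R_0(1-y_0)/m$. By induction on the number of remaining releases, the total loss is at most
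$$NR_0(1-y_0)/m\le(\varepsilon/2)(1-y_0)R_1.$$
This proves (7). For $y_0=c/R_1$, we have $(1-y_0)R_1=R_1-c\le W^*$. ∎

### 6.2. Computing a Plan

We use the following result of Kulik et al. (2013). For fixed $d$ and $\varepsilon>0$, a randomized polynomial-time algorithm maximizes a nonnegative nondecreasing submodular function under $d$ knapsack constraints to within a factor $1-1/e-\varepsilon$ in expectation.

**Theorem 5.** *Fix $\varepsilon>0$, and suppose Assumptions 2 and 3 hold.*

*(i) If $z$ is additive and the $\tau_f$ are integers, a policy with gain at least $(1-\varepsilon)W^*$ can be computed in time polynomial in $n$ and $\tau(F)$.*

*(ii) If $c>0$, a policy with revenue factor $1-1/e-\varepsilon$, in expectation over the algorithm's randomness, can be computed in time polynomial in $n$ and $\log(2+z(F)/c)$. If $z$ is additive, the factor is $1-\varepsilon$.*

*Proof.* Suppose first that development times are integers. A *skeleton* specifies the nodes of a plan and a duration $\ell_v\in\{1,\dots,\tau(F)\}$ for each node $v$, but no bundles. For fixed $\varepsilon$, the number of skeletons is polynomial in $\tau(F)$. We include the empty skeleton.

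A skeleton determines the recorded level $y_v$ at each node and the discounted probability $p_v$ of reaching it. Put
$$a_v=p_vy_ve^{-\gamma\ell_v},\qquad \omega_v=a_v-\sum_{v'\text{ child of }v}a_{v'}.$$
Because levels are rounded down, the children of $v$ satisfy $\sum_{v'}p_{v'}y_{v'}\le a_v$. Hence $\omega_v\ge0$.

Assign bundles with $\tau(\phi_v)\le\ell_v$, and let $S_v$ be their union along the path from the root to $v$. If node $v$ lasts exactly $\ell_v$, the rounded gain is
$$\sum_v\omega_vz(S_v)-c\sum_vp_v.\tag{8}$$

At least this gain can be attained in the original problem. Omit features that have already been released. If a bundle finishes $t$ time units early, stop with probability $1-e^{-\beta t}$. Otherwise multiply the recorded level, before rounding, by a private copy of $Y_t$, and proceed at once. Each node keeps its discounted probability, and its revenue can only increase.

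The first sum in (8) is a nondecreasing submodular function of the chosen feature–node pairs. There is one knapsack constraint per node, so the algorithm of Kulik et al. applies. If $z$ is additive, the sum separates over features. It can then be maximized exactly by a dynamic program that assigns one feature at a time to a set of nodes and records the time used at each node. We fill every skeleton and keep the best.

For (i), compute $R_1$ by the knapsack dynamic program. If $R_1\le c$, stop at once. Otherwise use $y_0=c/R_1$ and Theorem 4.

For (ii), let $\alpha=1$ if $z$ is additive and $\alpha=1-1/e$ otherwise. It suffices to obtain factor $\alpha-6\varepsilon$. Let $\pi$ maximize $(\alpha-6\varepsilon)R-C$, and assume (2). Comparison with the best single release shows that $R(\pi)\ge R_1$.

We may assume that $\pi$ uses no feature with $e^{-\gamma\tau_f}z(F)\le c$, since stopping is at least as good as launching it. Delete these features, and round each remaining $\gamma\tau_f$ up to a multiple of $\varepsilon/n$. In this unit, development times are polynomially bounded integers.

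Run $\pi$ in the slower instance, ignoring shocks during the added time. The law of its bundles is unchanged under both $P$ and $Q$. No launch is earlier, and no release is delayed by more than $\varepsilon/\gamma$. By Proposition 1, its cost is at most $C(\pi)$ and its revenue is at least $e^{-\varepsilon}R(\pi)$.

Apply (7) with $y_0=0$ to the slower instance with revenue function $(\alpha-\varepsilon)z$. By Proposition 3(iii), the loss is at most $4\varepsilon R_1$. Filling the resulting skeleton recovers a fraction $\alpha-\varepsilon$ of its best unscaled revenue. The expected gain of our output is therefore at least
$$(\alpha-\varepsilon)e^{-\varepsilon}R(\pi)-C(\pi)-4\varepsilon R_1\ge(\alpha-6\varepsilon)R(\pi)-C(\pi).\qquad∎$$

The finite approximate linear program of Adelman and Mancini (2014) represents (1) with a constant market and discount rate $\gamma$. Theorem 5 thus applies to that program as well as to the stochastic problem it approximates.

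### 6.3. Limits of Efficient Computation

We use the following form of Feige's (1998) theorem, given by Feige et al. (2004); see also Rubinstein and Zhao (2021, Theorem 2.2). For any constants $\zeta,D>0$, given a set system and an integer $t$, it is NP-hard to distinguish between these cases:

- Some $t$ sets cover every point.
- For each $j\le Dt$, any $j$ sets cover at most a fraction $1-(1-1/t)^j+\zeta$ of the points.

**Theorem 6.** *Suppose Assumption 2 holds.*

*(i) With times encoded in binary, deciding whether $W^*>0$ is NP-hard, even for additive $z$.*

*(ii) Unless NP = RP, no randomized polynomial-time algorithm attains a constant revenue factor $\alpha>1-1/e$.*

*Proof.* By Proposition 3(ii), $W^*>0$ exactly when $R_1>c$.

For (i), let the $\tau_f$ be an instance of Partition with sum $2J$. Set $\gamma=1/J$ and $z(S)=\tau(S)/J$. Then $R_1$ maximizes $xe^{-x}$ over the values $x=\tau(S)/J$. It equals $1/e$ if a partition exists and is at most $1/e-\Omega(J^{-2})$ otherwise. Choose a rational $c$ between these values.

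For (ii), let the features be the sets, each of unit duration, and let $z$ be the fraction of points covered. Put $b=1/(e-1)$ and $\gamma=b/t$. In the first case, one release has revenue $e^{-b}$.

In the second case, choose $D$ with $e^{-bD}\le\zeta$. We may assume that $t$ is large, since bounded $t$ can be handled by enumeration. Then
$$R_1\le\max_{x\ge0}e^{-bx}(1-e^{-x})+2\zeta=e^{-b}(1-1/e)+2\zeta .$$
Let $c$ be the right-hand side. Rounding these constants to rationals has an arbitrarily small effect.

For small $\zeta$, a policy with factor $\alpha$ gains a positive constant in the first case. Since $z\le1$, it must launch a bundle with $e^{-\gamma\tau(\phi)}z(\phi)>c$ with constant probability. No such bundle exists in the second case. Simulating the policy therefore distinguishes the cases with one-sided error. ∎

Part (i) shows that, unless P = NP, the running time in Theorem 5(i) cannot be made polynomial in the binary input length.

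### 6.4. A Backlog Policy

The exponent in Theorem 5 is very large. A simpler policy suffices when features are short relative to $1/\gamma$. Form a *backlog* by repeatedly appending the feature that maximizes $z(\{f\}\mid S)/\tau_f$, where $S$ is the set already listed. Require every released product to be a prefix of this list. The restricted version of (1) has $n+1$ products and $O(n^2)$ product–bundle pairs.

**Proposition 4.** *Under Assumption 2, let $\bar\tau=\max_f\tau_f$. The best backlog policy has revenue factor $\alpha e^{-\gamma\bar\tau}$, where $\alpha=1$ for additive $z$ and $\alpha=1-1/e$ otherwise.*

*Proof.* For any set $S$, the shortest prefix of duration at least $\tau(S)$ has value at least $\alpha z(S)$. For additive $z$, this follows from the ordering by value per unit time. For submodular $z$, each greedy feature $f$ closes at least a fraction $\min\{1,\tau_f/\tau(S)\}$ of the remaining gap to $z(S)$, as in Wolsey (1982).

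Let $\pi$ be a policy that never waits, and let $S_i'$ be the shortest prefix of duration at least $u_i$. Launch $S_i'\setminus S_{i-1}'$, if it is nonempty, at time $\tau(S_{i-1}')\ge u_{i-1}$. The $i$th decision of $\pi$ is known by then.

On every path $K$ does not increase, and $S'_i$ is complete by time $u_i+\bar\tau$. Summation by parts shows that $A$ is at least $\alpha e^{-\gamma\bar\tau}$ times its value under $\pi$. Proposition 1 completes the proof. ∎

## 7. Conclusion

Fixed costs make market information valuable, but little of it is needed. In the general model, order $\varepsilon^{-1}\log n$ reviews are sufficient for revenue factor $1-\varepsilon$ when $n\ge\varepsilon^{-2}$, and they are necessary in the worst case. For fixed $\varepsilon$, polynomially many release sequences suffice. Under subadditivity, the size of a near-optimal plan does not depend on the number of features at all.

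We have not optimized constants, and Theorem 2 should be read as a structural result rather than a practical review calendar. Several questions remain open:

- Can the number of release sequences in Theorem 2 be made polylogarithmic in $n$?
- Can the exponent of $n$ in Theorem 5 be made independent of $\varepsilon$?
- How many reviews are needed when the market can jump upward? Our estimate of $E_Q[Z^{-r}]$ uses $\vartheta\le1$.
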